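# Negative Curvature Speeds Up the Multiobjective Proximal Gradient Algorithm at Compromise Points of Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Hadamard manifold, the multiobjective proximal gradient algorithm converges linearly under a Polyak–Łojasiewicz inequality. We ask how much of this inequality the curvature supplies when the smooth and nonsmooth parts of the objectives are only geodesically convex. Suppose the iterates have a cluster point that minimizes none of the objectives and at which the sectional curvatures are negative. We prove that the whole sequence converges and that the merit function is $O(1/(k\log k))$. If the objectives are of class $C^{1,\beta}$ near that point, $0<\beta\le1$, it is $O(k^{-1-\beta})$. Smooth objectives thus give $O(k^{-2})$ without acceleration. Examples in the hyperbolic plane show that these orders are optimal. We also give a sufficient condition for the power rates on arbitrary Hadamard manifolds.

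**Keywords:** Hadamard manifold, multiobjective optimization, proximal gradient algorithm, merit function, convergence rate

## 1. Introduction

Many problems that are nonconvex in Euclidean coordinates become geodesically convex on a Hadamard manifold. The usual aim is then to recover the Euclidean convergence rates, and curvature enters the analysis as a cost. This paper describes a situation, typical of multiobjective optimization, in which curvature improves the order of convergence.

Tanabe, Fukuda and Yamashita [2] introduced the multiobjective proximal gradient algorithm in Euclidean space. In [3] they proved the rate $O(1/k)$ for convex problems and a linear rate under a multiobjective Polyak–Łojasiewicz (PL) inequality. For general convex problems, the order $k^{-2}$ has been reached by adding momentum [4] or second-order information [5]. On manifolds, Ferreira, Louzeiro and Prudente [6] obtained $O(1/k)$ for convex multiobjective steepest descent. For one composite objective, Bergmann et al. [7] obtained $O(1/k)$ under convexity, and Martínez-Rubio, Roux and Pokutta [8] a linear rate under strong convexity. The paper [1] carried the algorithm of [2], with its linear rate under the PL inequality, to Hadamard manifolds.

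Criscitiello and Boumal [9] proved lower bounds showing that negative curvature makes scalar convex optimization harder. Gains from curvature are known for the narrower class of horospherically convex functions [10, 11]. The closest precursor of our argument is [9, Proposition 55]: if the Hessian of a $C^3$ convex function on hyperbolic space vanishes at a point, then so does its gradient. This says nothing at the minimizer of one smooth function. At a Pareto point, however, the individual gradients need not vanish.

Motivated by [1], we ask whether curvature alone forces an inequality of PL type between the two merit functions used there. It forces a weaker one, whose effect on the rate can be determined exactly. Let the data be convex, and let the iterates have a cluster point $x^*$ that minimizes no single objective and at which the sectional curvatures are negative. Theorem 2 gives the following rates for the merit function $u_0$ and the iterates, and Theorem 4 shows that each order is optimal.

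| Objectives near $x^*$ | $u_0(x_k)$ | $d(x_k,x^*)$ |
|---|---|---|
| no smoothness assumed | $O(1/(k\log k))$ | $O((\log k)^{-1/2})$ |
| $C^{1,\beta}$, $0<\beta<1$ | $O(k^{-1-\beta})$ | $O(k^{-\beta/2})$ |
| $C^{1,1}$ or smoother | $O(k^{-2})$ | $O(k^{-1/2})$ |

The constants depend on the problem and the run. For smooth problems with curvature at most $-\kappa<0$, Theorem 3 gives an explicit, dimension-free version. Theorem 1 gives a sufficient condition for the power rates on any Hadamard manifold. On symmetric ones, such as the positive definite matrices, Theorem 5 shows that this condition cannot be weakened for $C^{1,1}$ problems in which every objective is needed for stationarity.

Section 2 fixes the notation. Section 3 contains the algorithm, the rate analysis and the examples. Section 4 is a summary.

## 2. Preliminaries

Let $M$ be a Hadamard manifold of finite dimension at least two. Its curvature tensor $R$ has the sign for which $\langle R(a,w)w,a\rangle$ is the sectional curvature when $a,w$ are orthonormal. We write $B(x,r)$ for a closed ball, $[p,q]$ for a geodesic segment and $\mu_p(q)$ for its midpoint. For a function $h$, put $\operatorname{osc}_S h=\max_S h-\min_S h$. The letters $c,C$ denote positive constants that may change from line to line.

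Convex always means geodesically convex. A finite convex function is locally Lipschitz and has directional derivatives $h'(x;v)$. A function is $C^{1,\beta}$ if its gradient is locally $\beta$-Hölder.

An open convex set on which the sectional curvatures are at most $-\kappa<0$ is a CAT$(-\kappa)$ space [12, II.1A.6 and II.4.9]. That is, distances between points on the sides of a triangle are at most those in its comparison triangle in the plane of curvature $-\kappa$.

Let $I=\{1,\dots,m\}$. We study the problem

$$\min_{x\in M}F(x),\qquad F_i=f_i+g_i\quad(i\in I).\tag{1}$$

**Throughout, $f_i,g_i:M\to\mathbb R$ are convex, each $\operatorname{grad}f_i$ is $L$-Lipschitz, and $l>L\ge0$.** Inequalities between vectors are componentwise.

**Definition 1.** A point $x^*$ is *weakly Pareto optimal* if no $y$ satisfies $F(y)<F(x^*)$. It is a *compromise point* if, in addition, it minimizes none of the $F_i$.

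**Definition 2** ([1, 3]). For $v\in T_xM$ put

$$\phi_{l,x}(v)=\max_{i\in I}\{\langle\operatorname{grad}f_i(x),v\rangle+g_i(\exp_xv)-g_i(x)\}+\frac l2\|v\|^2 .$$

The *simple* and *regularized merit functions* are

$$u_0(x)=\sup_{y\in M}\min_{i\in I}\{F_i(x)-F_i(y)\},\qquad u_l(x)=-\min_{v\in T_xM}\phi_{l,x}(v).$$

Both are nonnegative, and $u_0(x)=0$ exactly when $x$ is weakly Pareto optimal. The PL inequality of [1] is $Lu_L\ge cu_0$. We do not assume it.

**Remark 1.** Since $g_i(\exp_xv)-g_i(x)\ge g_i'(x;v)\ge-C\|v\|$, the continuous function $\phi_{l,x}$ is coercive and attains its minimum. We use neither convexity of $\phi_{l,x}$ nor uniqueness of its minimizer.

**Definition 3.** Let $\Omega(x)=\{y:F(y)\le F(x)\}$, which is closed and convex, and let

$$\Gamma(p,q)=\sup_{y\in M}\min_{i\in I}\big\{\max(F_i(p),F_i(q))-F_i(y)\big\}.$$

Directly from the definitions,

$$\Gamma(p,q)\le u_0(x)\qquad\text{for all }p,q\in\Omega(x).\tag{2}$$

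## 3. The multiobjective proximal gradient algorithm without the PL inequality

### 3.1. The algorithm and its convergence

We use the algorithm of [1], written without a stopping test.

**Algorithm 1.**

*Step 1.* Choose $x_0\in M$ and set $k=0$.

*Step 2.* Choose any minimizer $v_k$ of $\phi_{l,x_k}$.

*Step 3.* Set $x_{k+1}=\exp_{x_k}v_k$, increase $k$ by one, and return to Step 2.

This subsection reduces the rate problem to a lower bound on $\Gamma$. The reduction adapts standard arguments: see [1, 3] for Lemma 1(i), [8, 13] for Lemma 1(ii), and [14] for the passage from error bounds to rates.

**Lemma 1.**

(i) For all $i$ and $k$, $F_i(x_{k+1})\le F_i(x_k)-u_l(x_k)$. Hence $u_0(x_{k+1})\le u_0(x_k)-u_l(x_k)$.

(ii) Let $\tau,\varrho>0$. If some $z\in B(x,\varrho)$ satisfies $F_i(z)\le F_i(x)-\tau$ for all $i$, then

$$u_l(x)\ge\frac12\min\Big\{\tau,\frac{\tau^2}{l\varrho^2}\Big\}.\tag{3}$$

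In particular, (3) holds if $\Omega(x)\subset B(x,\varrho)$ and $\tau\le u_0(x)$.

(iii) Every cluster point $x^*$ of $\{x_k\}$ is weakly Pareto optimal, and the sets $\Omega(x_k)$ decrease to $\Omega(x^*)$.

*Proof.* (i) The Lipschitz bound on $\operatorname{grad}f_i$ gives $F_i(\exp_xv)-F_i(x)\le\phi_{l,x}(v)$.

(ii) For $\theta\in[0,1]$, convexity of $f_i$ and $g_i$ gives

$$\phi_{l,x}(\theta\exp_x^{-1}z)\le-\theta\tau+\tfrac l2\theta^2\varrho^2 .$$

Take $\theta=\min\{1,\tau/(l\varrho^2)\}$. If $\Omega(x)\subset B(x,\varrho)$, the supremum defining $u_0(x)$ is attained in the compact set $\Omega(x)$, which supplies $z$.

(iii) By (i), $F(x_k)$ decreases to $F(x^*)$ and $u_l(x_k)\to0$. This gives the claim about $\Omega$. If $F(z)<F(x^*)$ for some $z$, then (3) bounds $u_l(x_k)$ away from zero along a subsequence converging to $x^*$, a contradiction. ∎

**Remark 2.** If $\Omega(x_0)$ is bounded and contains no minimizer of any $F_i$, then cluster points exist and are compromise points.

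**Lemma 2.** If $h$ is convex and $S=[p,q]$, then

$$h(\mu_p(q))\le\max\{h(p),h(q)\}-\tfrac12\operatorname{osc}_Sh .$$

Consequently $\Gamma(p,q)\ge\frac12\min_i\operatorname{osc}_SF_i$.

*Proof.* The point $\mu_p(q)$ is the midpoint of a minimizer of $h|_S$ and its mirror image in $S$. So $h(\mu_p(q))\le\frac12(\min_Sh+\max_Sh)$. The maximum is attained at an endpoint. ∎

**Lemma 3.** Let $x^*$ be a cluster point of $\{x_k\}$.

(i) If $0<\beta\le1$ and $\Gamma(x^*,z)\ge c\,d(x^*,z)^{2+2/\beta}$ for all $z$ near $x^*$, then

$$u_0(x_k)=O(k^{-1-\beta}),\qquad d(x_k,x^*)=O(k^{-\beta/2}).\tag{4}$$

(ii) If $\Gamma(x^*,z)\ge\exp(-C/d(x^*,z)^2)$ for all $z\ne x^*$ near $x^*$, then

$$u_0(x_k)=O\Big(\frac1{k\log k}\Big),\qquad d(x_k,x^*)=O\big((\log k)^{-1/2}\big).\tag{5}$$

*Proof.* We have $u_0(x^*)=0$. In both cases, (2) and convexity give $\Omega(x^*)=\{x^*\}$. Put

$$\Delta_k=u_0(x_k),\qquad \varrho_k=\sup\{d(x^*,z):z\in\Omega(x_k)\}.$$

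For $\varepsilon>0$, the compact sets $\Omega(x_k)\cap\{z:d(x^*,z)=\varepsilon\}$ decrease to the empty set, so they are eventually empty. By convexity, $\varrho_k\le\varepsilon$ from then on. Thus $\varrho_k\to0$, and $\Delta_k\to0$ by continuity of $F$.

If $\Delta_k=0$ for some $k$, then (2) gives $\Omega(x_k)=\{x^*\}$ and we are done. Otherwise (2) gives, for large $k$ and in the two cases respectively,

$$\varrho_k^2\le C\Delta_k^{\beta/(1+\beta)},\qquad \varrho_k^2\le C/\log(1/\Delta_k).\tag{6}$$

Since $\Omega(x_k)\subset B(x_k,2\varrho_k)$, Lemma 1 yields the weakened PL inequalities

$$\Delta_k-\Delta_{k+1}\ge u_l(x_k)\ge
\begin{cases}c\,\Delta_k^{1+1/(1+\beta)}&\text{in case (i)},\\ c\,\Delta_k^2\log(1/\Delta_k)&\text{in case (ii)}.\end{cases}$$

For $\alpha>0$, convexity of $t\mapsto t^{-\alpha}$ gives

$$\Delta_{k+1}^{-\alpha}-\Delta_k^{-\alpha}\ge\alpha\Delta_k^{-\alpha-1}(\Delta_k-\Delta_{k+1}).\tag{7}$$

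In case (i), take $\alpha=1/(1+\beta)$ and sum. In case (ii), take $\alpha=1$ to get $\Delta_{k+1}^{-1}-\Delta_k^{-1}\ge c\log(1/\Delta_k)$. The right side tends to infinity, so eventually $\Delta_k^{-1}\ge k$. The increments are then at least $c\log k$, and we sum again. The distance estimates follow from (6), since $d(x_k,x^*)\le\varrho_k$. ∎

### 3.2. Convergence rate analysis

The idea is to take midpoints repeatedly toward the ends of a segment. Convexity controls function values with the factor $1/2$ at each step, while curvature changes the factor for distances. This mismatch prevents a convex function from being nearly constant on the segment.

**Lemma 4.** Let $h,\tilde h$ be convex, with $h$ of class $C^{1,\beta}$ near $x^*$ and $0<\beta\le1$. Put $a=\operatorname{grad}h(x^*)$. Let $w_n\to w$ be unit vectors in $T_{x^*}M$, let $0<D_n\to0$, and let $S_n=[x^*,\exp_{x^*}(D_nw_n)]$. If $R(a,w)w\ne0$, then for large $n$,

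$$\operatorname{osc}_{S_n}(h+\tilde h)\ge cD_n^{2+2/\beta}.$$

*Proof.* Denote the oscillation by $\varepsilon$. Put $\tau=D_n/3$ and $p_j=\exp_{x^*}(j\tau w_n)$ for $j=0,1,2,3$. Second differences of $\tilde h$ are nonnegative, so

$$h(p_{j-1})-2h(p_j)+h(p_{j+1})\le2\varepsilon\qquad(j=1,2).$$

With convexity of $h$, this gives for every $y$

$$h(\mu_{p_0}(y))-h(p_1)\le\tfrac12(h(y)-h(p_2))+\varepsilon,$$

$$h(\mu_{p_3}(y))-h(p_2)\le\tfrac12(h(y)-h(p_1))+\varepsilon .$$

The map $T=\mu_{p_3}\circ\mu_{p_0}$ fixes $p_2$ and therefore satisfies

$$4\big(h(Ty)-h(p_2)\big)\le h(y)-h(p_2)+6\varepsilon .$$

Take $y=\exp_{p_2}\xi$ with $\xi$ small. The midpoint depends smoothly on both endpoints, so $\exp_{p_2}^{-1}Ty=dT_{p_2}\xi+O(\|\xi\|^2)$, uniformly in $n$. Expanding $h$ at $p_2$ gives

$$\langle\operatorname{grad}h(p_2),(4\,dT_{p_2}-\mathrm{Id})\xi\rangle\le6\varepsilon+C_0\|\xi\|^{1+\beta},\tag{8}$$

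with $C_0>0$ independent of $n$.

Identify the tangent spaces along $S_n$ by parallel transport, and let $\mathcal R=R(\cdot,w)w$, a symmetric operator. A Jacobi field along $S_n$ with $Y(0)=0$ satisfies

$$Y(t)=\big(t\,\mathrm{Id}-\tfrac{t^3}6\mathcal R+o(\tau^3)\big)Y'(0)\qquad(0\le t\le2\tau).$$

The differential of $\mu_{p_0}$ at $p_2$ sends $Y(2\tau)$ to $Y(\tau)$. It therefore equals $\frac12(\mathrm{Id}+\frac{\tau^2}2\mathcal R)+o(\tau^2)$. Reversing the segment gives the same expansion for $\mu_{p_3}$ at $p_1$. Hence

$$4\,dT_{p_2}-\mathrm{Id}=\tau^2\mathcal R+o(\tau^2).$$

Let $\alpha=\|\mathcal Ra\|>0$ and $\xi=\delta\,\mathcal Ra/\alpha$ with $\delta>0$. For large $n$, (8) gives $\frac12\alpha\tau^2\delta\le6\varepsilon+C_0\delta^{1+\beta}$. The choice $\delta=(\alpha\tau^2/(4C_0))^{1/\beta}$ yields $\varepsilon\ge\alpha\tau^2\delta/24$. ∎

In the next theorem one may always take $h_i=f_i$ and $\beta=1$. If $F_i$ is itself $C^{1,\beta}$ near $x^*$, one may take $h_i=F_i$.

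**Theorem 1.** Let $x^*$ be a cluster point of $\{x_k\}$ and let $0<\beta\le1$. Suppose $F_i=h_i+\tilde h_i$, where both terms are convex and $h_i$ is $C^{1,\beta}$ near $x^*$. For a unit vector $w\in T_{x^*}M$, put

$$J(w)=\{i\in I:\ F_i'(x^*;w)=0,\ \ R(\operatorname{grad}h_i(x^*),w)w=0\}.$$

Assume that for every unit $w$ there is $\bar y\in M$ with $F_i(\bar y)<F_i(x^*)$ for all $i\in J(w)$. (This is automatic when $J(w)$ is empty.) Then $x_k\to x^*$ and (4) holds.

*Proof.* Put $\nu=2+2/\beta$. Suppose the hypothesis of Lemma 3(i) fails. Then there are points $z_n=\exp_{x^*}(D_nw_n)$, with $0<D_n\to0$ and unit vectors $w_n\to w$, such that $\Gamma(x^*,z_n)=o(D_n^\nu)$.

Let $i\notin J(w)$. We claim that $\operatorname{osc}_{[x^*,z_n]}F_i\ge cD_n^\nu$ for large $n$. If $F_i'(x^*;w)\ne0$, this follows from

$$F_i(z_n)-F_i(x^*)=D_n\big(F_i'(x^*;w)+o(1)\big).$$

Otherwise it follows from Lemma 4.

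Put $y_n=\mu_{x^*}(z_n)$ and $b_{i,n}=\max\{F_i(x^*),F_i(z_n)\}$. By Lemma 2, for some $c_1>0$ and all large $n$,

$$F_i(y_n)\le b_{i,n}-c_1D_n^\nu\quad(i\notin J(w)),\qquad F_i(y_n)\le b_{i,n}\quad(i\in J(w)).$$

Take $\bar y$ from the hypothesis. Since $y_n\to x^*$, there are $c_2,C_2>0$ such that, for large $n$, the difference $F_i(\bar y)-F_i(y_n)$ is at most $C_2$ for all $i$ and at most $-c_2$ for $i\in J(w)$.

Let $\theta=c_1/(2C_2)$, and move from $y_n$ the fraction $\theta D_n^\nu$ of the way to $\bar y$. By convexity, the resulting point $\hat y_n$ satisfies

$$F_i(\hat y_n)\le b_{i,n}-\min\{c_1/2,\theta c_2\}D_n^\nu\qquad(i\in I).$$

This contradicts $\Gamma(x^*,z_n)=o(D_n^\nu)$. ∎

For nonsmooth objectives and for explicit constants we need a metric form of the midpoint estimate.

**Lemma 5.** Let the sectional curvatures be at most $-\kappa<0$ on an open convex set $U$. Let $S\subset U$ be a segment of length $0<D\le2/\sqrt\kappa$, and let $y\in U$ satisfy $d(y,S)\le D/4$. Put $y'=\mu_p(y)$, where $p$ is an endpoint of $S$ farthest from $y$. Then

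$$d(y',S)\le\frac12\Big(1-\frac{\kappa D^2}{64}\Big)d(y,S).$$

Moreover, every convex $h$ satisfies $h(y')-\max_Sh\le\frac12(h(y)-\max_Sh)$.

*Proof.* The last statement is convexity. For the first, rescale so that $\kappa=1$. Let $q\in S$ be nearest to $y$, and put $\delta=d(y,q)$ and $\varrho=d(p,y)$. Then $\varrho\ge D/2\ge2\delta$.

Take a comparison triangle $\bar p\bar q\bar y$ in the hyperbolic plane. Its angle $\alpha$ at $\bar p$ is acute, because $\delta<\varrho$. The distance from $\bar y$ to the line $\bar p\bar q$ is at most $\delta$, so $\sinh\varrho\,\sin\alpha\le\sinh\delta$.

The midpoint of $[\bar p,\bar y]$ projects to a point of that line within distance $\varrho/2\le d(p,q)$ of $\bar p$. This point therefore lies in $[\bar p,\bar q]$. Triangle comparison gives

$$d(y',S)\le\sinh(\varrho/2)\sin\alpha\le\frac{\sinh\delta}{2\cosh(\varrho/2)}\le\frac\delta2\cdot\frac{\tanh(D/4)}{D/4}.$$

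Finally, $\tanh t\le t-t^3/4$ on $[0,1/2]$. ∎

**Theorem 2.** Let $x^*$ be a cluster point of $\{x_k\}$ at which all sectional curvatures are negative. In each of the following cases $x_k\to x^*$.

(i) If $x^*$ is a compromise point, then (5) holds.

(ii) If $x^*$ is a compromise point and the $F_i$ are $C^{1,\beta}$ near $x^*$, $0<\beta\le1$, then (4) holds.

(iii) If $F_i'(x^*;\pm\operatorname{grad}f_i(x^*))\ne0$ for all $i$ and both signs, then (4) holds with $\beta=1$, with no smoothness assumption on the $g_i$.

*Proof.* (i) Fix $i$ and write $h=F_i$. Since $x^*$ does not minimize $h$, there are $\sigma>0$ and a unit-speed geodesic $\gamma$ from $x^*$ with $h(\gamma(t))\le h(x^*)-\sigma t$ for small $t\ge0$. Choose an open ball $U$ about $x^*$ on which the curvatures are at most some $-\kappa<0$ and $h$ is $\Lambda$-Lipschitz, with $\Lambda\ge\sigma$.

Let $S=[x^*,z]$ have small length $D>0$, and put $b=\max_Sh$. Start from $y_0=\gamma(D/4)$ and define $y_{n+1}=y_n'$ as in Lemma 5. By induction, $y_n\in U$ and

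$$h(y_n)\le b-2^{-n}\sigma D/4,\qquad d(y_n,S)\le2^{-n}e^{-n\kappa D^2/64}D/4 .$$

We also have $h(y_n)\ge b-\operatorname{osc}_Sh-\Lambda\,d(y_n,S)$. Hence

$$\operatorname{osc}_Sh\ge2^{-n}\frac D4\big(\sigma-\Lambda e^{-n\kappa D^2/64}\big).$$

Take $n=\lceil64\log(2\Lambda/\sigma)/(\kappa D^2)\rceil$. For small $D$ this gives

$$\operatorname{osc}_Sh\ge2^{-n}\sigma D/8\ge2\exp(-C/D^2).$$

Now apply Lemmas 2 and 3(ii).

(ii) Negative curvature means that $R(a,w)w=0$ only if $a$ is a multiple of $w$. Take $h_i=F_i$ in Theorem 1. For $i\in J(w)$, the vector $\operatorname{grad}F_i(x^*)$ would be both parallel and orthogonal to $w$, hence zero. This is impossible at a compromise point, so $J(w)=\emptyset$.

(iii) Take $h_i=f_i$. The hypothesis forces $\operatorname{grad}f_i(x^*)\ne0$. For $i\in J(w)$, the vector $w$ would be a nonzero multiple of this gradient with $F_i'(x^*;w)=0$, which is excluded. Again $J(w)=\emptyset$. ∎

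For smooth problems the substitute for the PL inequality can be written explicitly. Its constants do not involve the dimension, the number of objectives, the distance to a solution or a lower curvature bound.

**Theorem 3.** Let the sectional curvatures of $M$ be at most $-\kappa<0$, and let all $g_i=0$. Fix $0<\sigma\le L/\sqrt\kappa$ and put $\bar u=2^{-11}\sigma^2/L$. At every $x$ with $\min_i\|\operatorname{grad}F_i(x)\|\ge\sigma$,

$$l\,u_l(x)\ge\frac{\kappa\sqrt{\bar u}}8\,\min\{u_0(x),\bar u\}^{3/2}.\tag{9}$$

If this gradient bound holds at $x_0,\dots,x_{k-1}$ and $u_0(x_0)\le\bar u$, then

$$u_0(x_k)\le\frac{2^{19}\,l^2L}{\kappa^2\sigma^2k^2}.$$

*Proof.* Let $z\in\Omega(x)$ with $0<D=d(x,z)\le2/\sqrt\kappa$. Fix $i$ and put

$$S=[x,z],\quad h=F_i,\quad b=\max_Sh,\quad\eta=\kappa D^2/64,\quad\delta=\sigma\eta/L\le D/4 .$$

Let $A=\max_S\|\operatorname{grad}h\|\ge\sigma$ be attained at $q$. The point $y=\exp_q(-\delta\operatorname{grad}h(q)/A)$ satisfies $h(y)\le b-A\delta+L\delta^2/2$. Lemma 5 and the gradient inequality at the point of $S$ nearest to $y'$ give

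$$b-\operatorname{osc}_Sh-\tfrac12A\delta(1-\eta)\le h(y')\le b-\tfrac12A\delta+\tfrac14L\delta^2 .$$

Therefore

$$\operatorname{osc}_Sh\ge\frac{\sigma^2\eta^2}{4L}=2\bar u\Big(\frac{\kappa D^2}4\Big)^2.$$

By Lemma 2, moving from $x$ to $\mu_x(z)$ lowers every objective by at least $\bar u(\kappa D^2/4)^2$.

We may assume $\tau=\min\{u_0(x),\bar u\}>0$. Define $\varrho$ by $\varrho^2=(4/\kappa)\sqrt{\tau/\bar u}$. If $\Omega(x)\subset B(x,\varrho)$, then (3) holds. Otherwise $\Omega(x)$ contains a point $z$ at distance exactly $\varrho$ from $x$. Then $\mu_x(z)$ lowers every objective by at least $\tau$, and (3) holds again.

Since $\tau/(l\varrho^2)\le\kappa\bar u/(4l)<1$, inequality (3) is (9). The last claim follows from (9), Lemma 1(i), and (7) with $\alpha=1/2$. ∎

### 3.3. Sharpness of the rates

We use the following elementary fact. If $\nu>2$ and a positive sequence $t_k\downarrow0$ satisfies $t_{k+1}\ge t_k-Ct_k^{\nu-1}$, then $t_{k+1}^{2-\nu}-t_k^{2-\nu}$ is bounded. Hence

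$$t_k\ge c\,k^{-1/(\nu-2)}.\tag{10}$$

Write the hyperbolic plane $\mathbb H^2$ as $\mathbb R^2$ with metric $dt^2+\cosh^2t\,ds^2$ and origin $o$. The axis $s=0$ is a geodesic, and $s\mapsto-s$ is an isometry. Along any geodesic,

$$\ddot t=\sinh t\cosh t\;\dot s^2,\qquad\ddot s=-2\tanh t\;\dot t\dot s .$$

In particular,

$$t\ddot t\ge0,\qquad|\ddot s|\le2|t\dot t\dot s|.\tag{11}$$

**Lemma 6.** Let $e\in C^2(\mathbb R)$ be even and convex, with $e(0)=0$, $e(t)>0$ for $t\ne0$, and $\int_0^1t\,|\log e(t)|\,dt<\infty$. Define $\omega$ and $\Theta$ on $[0,\infty)$ by

$$\omega(e(t))=t^2,\qquad\Theta(0)=0,\qquad\Theta'(r)=\int_0^r\frac{\omega(\zeta)}\zeta\,d\zeta .$$

Put $\rho=\sqrt{s^2+e(t)^2}$ and $G_e=18\Theta(\rho)+2t^2\rho$. Then $G_e$ is $C^1$, it is $C^2$ away from $o$, and $dG_e(o)=0$. Both functions $G_e\pm s$ are convex near $o$.

*Proof.* By Fubini's theorem,

$$\Theta'(e(1))=\int_0^12t\log\frac{e(1)}{e(t)}\,dt<\infty,$$

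so $\Theta$ is well defined. Put $P=18\Theta'(\rho)+2t^2$. Since $\rho$ is locally Lipschitz, $dG_e=P\,d\rho+4t\rho\,dt$ tends to zero at $o$. This proves the regularity claims.

Differentiate along a geodesic, at a point other than $o$. By (11), $\ddot e=e''\dot t^2+e'\ddot t\ge0$. By the Cauchy–Schwarz inequality we may define $N\ge0$ by $N^2=\dot s^2+\dot e^2-\dot\rho^2$. Then

$$\ddot\rho=\frac{N^2+s\ddot s+e\ddot e}\rho\ge\frac{N^2}\rho-|\ddot s|,\qquad|\ddot s|\le2|t\dot t|\,(|\dot\rho|+N).$$

We have $\Theta''(\rho)=\omega(\rho)/\rho\ge t^2/\rho$, and $2t^2\le P\le1$ near $o$. Therefore

$$\begin{aligned}
\ddot G_e-|\ddot s|&=18\Theta''\dot\rho^2+P\ddot\rho+8t\dot t\dot\rho+4\rho(\dot t^2+t\ddot t)-|\ddot s|\\
&\ge\frac{18t^2\dot\rho^2+2t^2N^2}\rho+4\rho\dot t^2-12|t\dot t\dot\rho|-4|t\dot t|N\\
&=\frac2\rho\Big[(3|t\dot\rho|-\rho|\dot t|)^2+(|t|N-\rho|\dot t|)^2\Big]\ge0 .
\end{aligned}$$

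Since $G_e$ is $C^1$, convexity extends across $o$. ∎

**Theorem 4.** For each of the following statements, there is a problem (1) on $\mathbb H^2$ with $m=2$, and a run of Algorithm 1 converging to the compromise point $o$, for which the statement holds.

(i) The $F_i$ are $C^\infty$, $g_i=0$, and $u_0(x_k)\ge ck^{-2}$ and $d(x_k,o)\ge ck^{-1/2}$.

(ii) For a prescribed $\beta\in(0,1)$, the $F_i$ are $C^{1,\beta}$, and $u_0(x_k)\ge ck^{-1-\beta}$ and $d(x_k,o)\ge ck^{-\beta/2}$.

(iii) For a prescribed positive sequence $\eta_k\to0$, the $F_i$ are $C^1$, and for infinitely many $k$,

$$u_0(x_k)\ge\frac{\eta_k}{k\log k},\qquad d(x_k,o)\ge\frac{\eta_k}{\sqrt{\log k}}.$$

*Proof.* In each case we choose a function $G\ge0$ that is even in $s$ and vanishes only at $o$. It will be $C^1$, and $C^2$ away from $o$, with $G\pm s$ convex on some ball $B(o,2r)$.

*The objectives.* Let $\chi$ be a smooth radial cutoff, equal to $1$ on $B(o,2r)$ and to $0$ outside $B(o,3r)$. Let $\lambda$ be smooth and convex, zero on $[0,r]$ and affine on $[4r,\infty)$, with $\lambda''>0$ on $(r,4r)$. Put

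$$F_\pm=\chi\,(G\pm s)+K\lambda(d(o,\cdot)).$$

The Hessian of $\lambda(d(o,\cdot))$ is positive definite on the compact annulus $2r\le d(o,\cdot)\le3r$. So $F_\pm$ are convex on $\mathbb H^2$ for large $K$. If $G$ is smooth, their Hessians are bounded.

On $B(o,r)$ we have $\max_\pm F_\pm=G+|s|$, so this convex function has global minimum $0$ at $o$. Also $\operatorname{grad}F_\pm(o)=\pm\partial_s$. Thus $o$ is a compromise point, and

$$u_0(t,0)=h(t):=G(t,0)\qquad(0\le t\le r).$$

*The iterates.* Start at $(t_0,0)$ with $t_0>0$ small. If $f_\pm=F_\pm$ and $g_\pm=0$, then at $x=(t,0)$ we have $\phi_{l,x}(v)=h'(t)v_t+|v_s|+\frac l2\|v\|^2$. Hence $x_k=(t_k,0)$ with

$$t_{k+1}=t_k-h'(t_k)/l.\tag{12}$$

If $f_\pm=0$ and $g_\pm=F_\pm$, a step from a point $x_k$ of the axis minimizes $\max_\pm F_\pm+\frac l2d(x_k,\cdot)^2$. This function is strictly convex and even in $s$, so its minimizer lies on the axis. Hence

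$$t_{k+1}=t_k-h'(t_{k+1})/l\ge t_k-h'(t_k)/l.\tag{13}$$

We use (12) for (i), and (13) with any fixed $l>0$ for (ii) and (iii). In each case $t_k$ is positive and decreases to $0$.

(i) Take $G=s^2+t^4$. For $|s|\le1$, (11) gives

$$\ddot G-|\ddot s|\ge2\dot s^2+12t^2\dot t^2-6|t\dot t\dot s|\ge0 .$$

Here $h(t)=t^4$, and (10) applies with $\nu=4$.

(ii) Take $G=G_e$ with $e(t)=|t|^{2/\beta}$. Then $\Theta(\rho)=\rho^{1+\beta}/(\beta(1+\beta))$, and $h$ is a positive multiple of $t^{2+2/\beta}$. So (10) gives both lower bounds.

It remains to check the regularity. Since $t^2\le\rho^\beta$, the coordinate derivatives satisfy $|\partial G|\le C\rho^\beta$ and $|\partial^2G|\le C\rho^{\beta-1}$ on bounded sets. Consider a coordinate segment of length $\delta$. If $\rho\ge\delta$ along it, the second bound shows that $\partial G$ varies by at most $C\delta^\beta$. Otherwise $\rho\le C\delta$ along it, and the first bound gives the same conclusion. Thus $G$ is $C^{1,\beta}$.

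(iii) For integers $3\le k_1<k_2<\cdots$, put

$$\tau_n=\frac{4^{-n}}{\sqrt{\log k_n}},\qquad c_n=\frac l{36k_n\tau_n},\qquad e(t)=\sum_{n\ge1}c_n(|t|-\tau_{n+1})_+^3 .$$

Let $k_n$ grow so fast that

$$c_1\le1,\qquad c_{n+1}\le c_n/2,\qquad \eta_{k_n}\le\min\{16^{-n}l/2304,\ 4^{-n}/2\}.$$

On $[2\tau_{n+1},2\tau_n]$ we have $e(t)\ge c_n(t/2)^3$. Moreover $\sum_n\tau_n^2\log(1/c_n)<\infty$. Hence $e$ satisfies the hypotheses of Lemma 6.

Take $G=G_e+e(t)$; the added term is convex by (11). For small $t\ge0$,

$$h\ge e,\qquad h'=(1+P)e'+4te\le3e'.$$

On $[0,\tau_n]$ only the terms of $e$ with index at least $n$ contribute. For large $n$ it follows that $h'\le18c_n\tau_n^2=l\tau_n/(2k_n)$ there. By (13), every step that ends in $[0,\tau_n]$ has length at most $\tau_n/(2k_n)$. So $t_{k_n}\ge\tau_n/2$ for large $n$, and

$$u_0(x_{k_n})\ge e(\tau_n/2)\ge c_n(\tau_n/4)^3=\frac{16^{-n}\,l}{2304\,k_n\log k_n}.$$

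Both claims follow from the choice of $k_n$. ∎

**Remark 3.** In example (i), $u_0=t^4$ and $u_l=8t^6/l$ on the axis near $o$. So the PL inequality fails, and the exponent $3/2$ in (9) cannot be lowered.

Finally we allow planes of zero curvature.

**Theorem 5.** Let $M$ be a symmetric Hadamard manifold and $x^*\in M$. Let $a_1,\dots,a_m\in T_{x^*}M$ have $0$ in their convex hull, but not in the convex hull of any proper subfamily. Consider the problems (1) whose objectives are $C^{1,1}$ near $x^*$ with $\operatorname{grad}F_i(x^*)=a_i$, and the system

$$\|w\|=1,\qquad\langle a_i,w\rangle=0,\qquad R(a_i,w)w=0\qquad(i\in I).\tag{14}$$

(i) If (14) has no solution, then for every such problem, every run with cluster point $x^*$ satisfies $u_0(x_k)=O(k^{-2})$.

(ii) If (14) has a solution, then for every $\varepsilon>0$ there is such a problem, with $g_i=0$, and a run converging to $x^*$ with $u_0(x_k)\ge ck^{-1-\varepsilon}$.

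*Proof.* (i) Take $h_i=F_i$ in Theorem 1. Every $J(w)$ is a proper subset of $I$. By separation, there is $v$ with $\langle a_i,v\rangle<0$ for all $i\in J(w)$. A short step along $v$ gives the required $\bar y$.

(ii) Let $w$ solve (14) and put $\gamma(t)=\exp_{x^*}(tw)$. Let $B_i$ be $\|a_i\|$ times the Busemann function of the ray from $x^*$ in the direction $-a_i$, with $B_i=0$ if $a_i=0$. Then $\operatorname{grad}B_i(x^*)=a_i$. On a Hadamard manifold of bounded curvature, Busemann functions are convex and $C^2$ with bounded Hessian [15].

In a symmetric Hadamard manifold, a tangent plane of zero curvature is tangent to a totally geodesic Euclidean plane [16]. For $a_i\ne0$, the ray and $\gamma$ are perpendicular in such a plane. So every $B_i$ vanishes on $\gamma$.

Choose convex weights $\lambda_i$ with $\sum_i\lambda_ia_i=0$. The convex function $\sum_i\lambda_iB_i$ has minimum $0$ at $x^*$ and vanishes on $\gamma$. Its gradient therefore vanishes on $\gamma$.

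Let $\nu\ge4$ be even. Let $h$ be smooth, convex and increasing on $[0,\infty)$, equal to $t^\nu$ near $0$ and affine for large $t$. Put $f_i=B_i+h(d(x^*,\cdot))$. These functions are convex with bounded Hessians. At $x=\gamma(t)$, $t>0$,

$$\sum_i\lambda_i\operatorname{grad}f_i=h'(t)\gamma'(t),\qquad\langle\operatorname{grad}f_i,\gamma'(t)\rangle=h'(t)\quad(i\in I).$$

Hence $\phi_{l,x}(v)\ge h'(t)\langle\gamma'(t),v\rangle+\frac l2\|v\|^2$, with equality when $v$ is parallel to $\gamma'(t)$. A run started at $\gamma(t_0)$, with $t_0>0$ small, thus stays on $\gamma$ and obeys (12). Comparison with $x^*$ and (10) give

$$u_0(x_k)\ge h(t_k)\ge ck^{-\nu/(\nu-2)}.$$

Take $\nu$ large. ∎

**Remark 4.** The case $M=\mathbb H^2$, $m=1$, $a_1=0$ shows that the compromise assumption cannot be dropped from Theorem 2(ii).

**Remark 5.** Let $M$ be the positive definite $n\times n$ matrices, $n\ge2$, with the affine-invariant metric. At $x^*=X$ put $A_i=X^{-1/2}a_iX^{-1/2}$. System (14) asks for a nonzero symmetric $W$ with $A_iW=WA_i$ and $\operatorname{tr}(A_iW)=0$ for all $i$. For $m=2$ the $A_i$ are proportional, so such a $W$ always exists. None exists if the $A_i$ have no nontrivial common invariant subspace and are not all traceless, because the eigenspaces of $W$ would be invariant. This already occurs for $m=3$.

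## 4. Summary

For convex problems, negative curvature at a compromise point supplies a weakened PL inequality. A run of the multiobjective proximal gradient algorithm that clusters at such a point converges to it. Its merit values are $O(1/(k\log k))$ in general and $O(k^{-1-\beta})$ for $C^{1,\beta}$ objectives, and these orders are optimal. On symmetric Hadamard manifolds, for $C^{1,1}$ problems in which every objective is needed for stationarity, system (14) decides whether the gradients at the limit guarantee the rate $O(k^{-2})$.
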